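# Mind the Hubs: Sharp Reference Sensitivity of Sinkhorn DRO with Cosine and Quadratic Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn distributionally robust optimization (DRO) obtains its worst-case distribution by reweighting a reference distribution. The AdaDRO method filters this reference during training, and its analysis lets a change of reference pass to the worst-case distribution with factor one in total variation. We show that this step fails, and we determine how small the factor can be made. Up to a factor of two and an explicit term for the range of the loss, it equals the *hubness* of the transport kernel, that is, its largest column sum after row normalization.

We then find the largest possible hubness when the reference is the training distribution. For the cosine cost with regularization $\epsilon$, the supremum over all dimensions and sample sizes is exactly $e^{1/(4\epsilon)}$, whereas an arbitrary reference allows $e^{2/\epsilon}$. For the quadratic cost it is exactly $(4/3)^{d/2}$ in dimension $d$, and exactly $\frac12(n+1)^{(n+1)/(2n)}$ for $n$ points when $d\ge n-1$. For the cosine cost we also give exact formulas when $n\le d$ or $n$ is unrestricted, and a formula up to a universal constant for all $n$, $d$ and $\epsilon$. The same method determines, up to a universal constant, the worst Lipschitz constant over all sequence lengths of single-head self-attention on a ball with identity value matrix.

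## 1 Introduction

DRO trains a model against the least favorable distribution in an uncertainty set. In Sinkhorn DRO [15], this distribution has a closed form. Let $P$ be the training distribution, $\nu$ the reference distribution, $\ell$ the loss and $C$ the transport cost. For regularization $\epsilon>0$ and a fixed multiplier $\lambda>0$, it is

$$
dQ_\nu(q)=\mathbb E_{p\sim P}\left[\frac{e^{(\ell(q)-\lambda C(p,q))/(\lambda\epsilon)}}{\mathbb E_{u\sim\nu}\,e^{(\ell(u)-\lambda C(p,u))/(\lambda\epsilon)}}\right]d\nu(q). \tag{1}
$$

Huang, Li and Ding [7] make the uncertainty set adaptive. Their algorithm, AdaDRO, learns the cost from embeddings and repeatedly removes low-confidence samples from $\nu$. Its analysis rests on a continuity estimate for (1), their Theorem B.4. With the loss and cost held fixed, the proof of that theorem (see its inequality (79)) would give

$$
\|Q_\nu-Q_{\nu'}\|_{TV}\le\|\nu-\nu'\|_{TV}. \tag{2}
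$$

The obstacle to (2) is that nothing limits the mass that a target receives in (1). A single *hub* can be attractive to many sources at once, and filtering it out then moves far more mass than the hub had under $\nu$. For the cosine cost and a constant loss, comparing the largest and smallest kernel values repairs (2) with the factor $e^{2/\epsilon}$. At $\epsilon=0.1$ this factor exceeds $10^8$.

*What is the smallest factor that makes (2) true when the reference covers the training data?*

Our contributions are as follows.

- We show that the best factor in (2) is governed by hubness on every instance (Lemma 3.1).
- For $\nu=P$, we compute the largest hubness in several regimes and identify extremal distributions: a Gaussian, a regular simplex, and the exit law of a killed Brownian motion (Theorems 3.4 and 3.5). For the cosine cost, a single ring is extremal up to a universal constant in all regimes (Theorem 3.6).
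- We obtain a corrected continuity theorem for references that cover $P$, with lower bounds showing how far it can be improved (Theorem 3.7). As a by-product, we close an exponential gap in the bounds of [2, 6] for self-attention (Theorem 4.1).

To illustrate, take the cosine cost, $\epsilon=0.05$ and a constant loss. Form the reference by adding synthetic samples to $P$. For a suitable large, high-dimensional training set, one synthetic sample of mass $0.67\%$ receives more than half of the worst-case distribution. Synthetic samples of total mass $0.66\%$ never do, whatever the training set or dimension.

### 1.1 Other Related Works

**Stability of entropic transport.** Quantitative results such as [3, 5] treat perturbations of two prescribed marginals. In (1) the target marginal is free, and we study its dependence on the reference.

**Column sums of normalized kernels.** Hubs are a familiar feature of high-dimensional nearest-neighbor graphs [11]. A bound on column sums is the first condition of Stone's consistency theorem [13], and covering arguments give a finite, dimension-dependent bound for regular kernels [4]. For averages over balls, the corresponding constant is a kissing-type number [1]. We have not found the optimal Gaussian or cosine constants in the literature. The regularity of attention is studied in [2, 6, 14], and we compare with those bounds in Section 4.

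**Maximum diversity.** Leinster and Meckes [8] proved that, for a symmetric similarity matrix $K$, the quantities $\sum_iP_i/(KP)_i$ and $1/(P^\top KP)$ have the same maximum over probability vectors $P$. See [9] for compact spaces and [10] for the graph-theoretic precursor. The symmetric case of our Lemma 3.2 is a weighted form of this principle, and a related inequality for reciprocal matrices appears in [12]. Our contribution is to apply the principle to hubness and to solve the resulting extremal problems.

## 2 Preliminaries

Put $\beta=1/\epsilon$. We use the same letter for a sample and its embedding. Distinct samples may share an embedding, and our examples may add a new sample at any embedding. We use the convention $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$.

### 2.1 Costs and Kernels

The *quadratic cost* is $C(p,q)=\frac12\|p-q\|^2$ on $\mathbb R^d$. The *cosine cost*, which [7] uses for features, is its restriction $1-\langle p,q\rangle$ to the sphere $S^{d-1}$, $d\ge2$. Write

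$$
K=e^{-\beta C},\qquad K\mu(p)=\int K(p,u)\,d\mu(u),\qquad \mathcal E(\mu,\mu')=\int K\mu\,d\mu',\qquad\mathcal E(\mu)=\mathcal E(\mu,\mu).
$$

Both kernels are positive semidefinite.

### 2.2 Filtering, Hubness and Covering

We assume $0\le\ell\le B$ and put $R=e^{B/(\lambda\epsilon)}$. A *filtered version* of $\nu$ is a conditional distribution $\nu(\cdot\mid S)$.

**Definition 1 (Hubness).** The hubness of a point $q$ and its supremum over the embedding space are

$$
h_{P,\nu}(q)=\int\frac{K(p,q)}{K\nu(p)}\,dP(p),\qquad \Lambda(P,\nu)=\sup_qh_{P,\nu}(q). \tag{3}
$$

If $P=\nu$ is uniform on $p_1,\dots,p_n$, then $h_{P,P}(p_j)$ is the $j$-th column sum of the row-normalized kernel matrix.

For the cosine cost, let $H(n,d,\beta)$ be the supremum of $\Lambda(P,P)$ over distributions supported on at most $n$ points. The value $n=\infty$ means that $P$ is unrestricted. Define $H^{\rm quad}(n,d)$ in the same way for the quadratic cost. By rescaling, it does not depend on $\beta$.

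**Definition 2 (Covering).** The reference $\nu$ *$\alpha$-covers* $P$ if $K\nu\ge\alpha KP$ on the support of $P$.

In this case $\Lambda(P,\nu)\le\Lambda(P,P)/\alpha$. For example, a mixture of $\alpha P$ with synthetic samples $\alpha$-covers $P$. So does every filtered version of that mixture which keeps the training samples.

## 3 Our Results

**High-level idea.** We first reduce the continuity question to hubness (Section 3.1). The sources that feed a strong hub must be close to it and far from one another. We express this as an energy inequality (Section 3.2) and solve the resulting energy problems (Section 3.3). Section 3.4 returns to DRO. Proofs are in the appendices.

### 3.1 Continuity Revisited: The Role of Hubs

**Lemma 3.1.** *Fix $P$ and $\nu$ with $\Lambda=\Lambda(P,\nu)<\infty$.*

*(i) Every $\nu'$ satisfies $\|Q_\nu-Q_{\nu'}\|_{TV}\le2R\Lambda\|\nu-\nu'\|_{TV}$.*

*(ii) If one of $\nu,\nu'$ is a filtered version of the other, the factor $2$ can be dropped. The constant $R\Lambda$ is the smallest one valid for all such $\nu'$ and all losses with values in $[0,B]$.*

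*(iii) If $\nu'=(1-\eta)\nu+\eta\zeta$ with $0<\eta<1$ and $\zeta\perp\nu$, then*

$$
\|Q_\nu-Q_{\nu'}\|_{TV}\le\frac{\eta R\Lambda}{1-\eta+\eta R\Lambda}. \tag{4}
$$

Since $\int h_{P,\nu}\,d\nu=1$, we always have $\Lambda\ge1$. Inequality (2) fails whenever $\Lambda>1$, even for a constant loss.

### 3.2 From Hubness to Energy

**Lemma 3.2.** *Let $K$ be any positive continuous kernel, not necessarily symmetric. Let $w$ be positive and continuous, and let $P$ have compact support. Put $h=\int(w/KP)\,dP$, and define a probability measure by $d\pi=w\,dP/(h\,KP)$. Then*

$$
\iint\sqrt{\frac{K(p,p')K(p',p)}{w(p)w(p')}}\,d\pi(p)\,d\pi(p')\le\frac1h. \tag{5}
$$

When $w=K(\cdot,q)$, the measure $\pi$ describes the sources that feed $q$.

**Corollary 3.3.** *Let $K(p,q)=e^{p^\top Aq}$ for any square matrix $A$, and let $P$ have compact support. If $\bar p$ is the mean of $\pi$ for $w=K(\cdot,q)$, then*

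$$
h_{P,P}(q)\le\exp\big(\bar p^\top A(q-\bar p)\big). \tag{6}
$$

*In particular, $h_{P,P}(q)\le e^{\beta\|q\|^2/4}$ when $A=\beta I$.*

**Remark 1.** Multiplying $K$ by a constant does not change (3), so the corollary applies to the cosine cost. It also applies when the label cost of [7] is added. Concatenating the unit feature vector with the class weight vector $W_y$ bounds the hubness of a sample of class $y$ by $\exp((1+\|W_y\|^2)/(4\epsilon))$.

### 3.3 The Extremal Distributions

The second part of the next theorem treats a reference built by Gaussian noise injection, as in Figure 1 of [7].

**Theorem 3.4 (Quadratic cost).**

*(i) For $n\ge2$ and $d\ge n-1$,*

$$
H^{\rm quad}(n,d)=\tfrac12(n+1)^{\frac{n+1}{2n}}.
$$

*A regular simplex centered at the hub attains this value.*

*(ii) For $d\ge1$ and $v\ge0$,*

$$
\max_P\Lambda\big(P,\;P*\mathcal N(0,v\epsilon I)\big)=\begin{cases}\big(4/(3-v)\big)^{d/2},&v\le1,\\ (1+v)^{d/2},&v\ge1.\end{cases}
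$$

*In particular $H^{\rm quad}(\infty,d)=(4/3)^{d/2}$, attained by $P=\mathcal N(0,\epsilon I)$.*

For the sphere, let $N_j$ be the dimension of the space of spherical harmonics of degree $j$. Put $b_j(z)=\Gamma(d/2)(2/z)^{d/2-1}I_{j+d/2-1}(z)$, where $I$ denotes the modified Bessel function.

**Theorem 3.5 (Cosine cost).** *Let $\beta>0$.*

*(i) For $2\le n\le d$,*

$$
H(n,d,\beta)=\max_{0\le t\le1}\frac{n\,e^{\beta t}}{e^\beta+(n-1)\,e^{\beta(nt^2-1)/(n-1)}}. \tag{7}
$$

*A regular simplex centered on the axis through the hub attains this value.*

*(ii) For every $d\ge2$,*

$$
H(\infty,d,\beta)=\sum_{j\ge0}N_j\,\frac{b_j(\beta/2)^2}{b_j(\beta)}. \tag{8}
$$

*(iii) $\sup_{n,d}H(n,d,\beta)=e^{\beta/4}$.*

It remains to treat $d<n<\infty$. Consider the ring $\{p\in S^{d-1}:\langle p,q\rangle=t\}$. Its uniform distribution has energy

$$
U(t)=\mathbb E\,e^{-\beta(1-t^2)(1-\xi)},
$$

where $\xi$ is one coordinate of a uniform point of $S^{d-2}$. Define

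$$
M(n,d,\beta)=\max_{0\le t\le1}\frac{e^{-\beta(1-t)}}{\max\{U(t),1/n\}}. \tag{9}
$$

**Theorem 3.6 (All regimes).** *For all $1\le n\le\infty$, $d\ge2$ and $\beta>0$,*

$$
\tfrac12M(n,d,\beta)\le H(n,d,\beta)\le76\,M(n,d,\beta).
$$

### 3.4 Continuity of the Worst-Case Distribution

**Theorem 3.7.** *Use the cosine cost. Let $P$ be supported on at most $n$ points of $S^{d-1}$, and put $H=H(n,d,\beta)\le e^{1/(4\epsilon)}$.*

*(i) Suppose $\nu$ $\alpha$-covers $P$. If $Q'$ is given by (1) with any reference $\nu'$, bounded loss $\ell'$ and bounded cost $C'$, then*

$$
\|Q_\nu-Q'\|_{TV}\le\frac{2RH}{\alpha}\|\nu-\nu'\|_{TV}+\frac{\|\ell-\ell'\|_\infty+\lambda\|C-C'\|_\infty}{2\lambda\epsilon}. \tag{10}
$$

*(ii) At $\alpha=1$, the first coefficient cannot be replaced by a number below $RH$, even if $\ell'=\ell$, $C'=C$ and $\nu=P$ is a filtered version of $\nu'$. For $2\le n\le d$, some such instance attains equality in (4), with $\Lambda=H$, for every $\eta$.*

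*(iii) Without covering, and with the loss and cost unchanged, the optimal coefficient is $Re^{2/\epsilon}$.*

**Remark 2.** Assumption 4 of [7] requires the filter to keep a fixed fraction of the mass. This does not replace covering. Let $P$ have mass $1/2$ at $-q$ and mass $1/2$ split between two samples embedded at $q$. Let one filter keep only $-q$, and let another also keep the lighter sample at $q$. Give that sample loss $B$ and the others loss $0$. Both filters keep at least half of $P$. As the lighter sample's mass tends to zero, the calculation in Appendix A.1 gives a limiting factor of at least $Re^{2/\epsilon}/2$.

**Remark 3.** For a uniform target batch $\nu$ and source batch $P$, the local matching capacity $\tau_2(q)$ of [7] is proportional to $h_{P,\nu}(q)$. The thresholds $\tau_1\tau_2(q)/\max\tau_2$ of that paper therefore have average at least $\alpha\tau_1/H$ whenever $\nu$ $\alpha$-covers $P$. This limits how far a hub can loosen the filter on average.

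## 4 Examples and Applications

### 4.1 Size of the Constants

Table 1 evaluates our formulas for the cosine cost and a constant loss. Each entry is the worst case over $n$ and $d$.

**Table 1:** Optimal factors in (2) when one reference is a filtered version of the other.

| $\epsilon$ | Arbitrary $\nu$: $e^{2/\epsilon}$ | $\nu=P$: $e^{1/(4\epsilon)}$ | Mass added to $P$ above which half of $Q$ can be captured |
|---|---|---|---|
| 0.5 | $54.6$ | $1.65$ | $37.8\%$ |
| 0.1 | $4.9\times10^{8}$ | $12.2$ | $7.6\%$ |
| 0.05 | $2.4\times10^{17}$ | $148$ | $0.67\%$ |

### 4.2 Self-Attention

For $x_1,\dots,x_n$ in the centered ball of radius $r$, single-head self-attention with identity value matrix is

$$
f_i=\sum_j\gamma_{ij}x_j,\qquad\gamma_{ij}=\frac{e^{x_i^\top Ax_j}}{\sum_ke^{x_i^\top Ax_k}}.
$$

Let $L(A,r)$ be the supremum over $n$ of its Lipschitz constant in the Frobenius norm. Castin, Ablin and Peyré [2], building on [6], give the upper bound $(1+3\|A\|r^2)e^{2\|A\|r^2}$. They also give lower bounds in terms of the real eigenvalues of $A$. For $A=I$, the two exponents are $2r^2$ and $r^2/8$.

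**Theorem 4.1.** *For every square matrix $A$ and $r>0$, put $\kappa=\max_{\|x\|,\|y\|\le r}x^\top A(y-x)$. Then*

$$
\tfrac29(1+\kappa)\,e^{\kappa/2}\le L(A,r)\le(1+12\kappa)\,e^{\kappa/2}.
$$

For $A=I$ we have $\kappa=r^2/4$, so the smaller exponent is the correct one.

## 5 Conclusion

Hubs determine how strongly Sinkhorn DRO reacts to filtering. For the cosine cost, covering the training data lowers the worst-case exponent from $2/\epsilon$ to $1/(4\epsilon)$, and no further. Our results concern this continuity estimate, and we make no claim about the other steps in the convergence analysis of [7]. The exact value of $H(n,d,\beta)$ for $d<n<\infty$ remains open.

## A The Basic Inequalities

### A.1 Proof of Lemma 3.1

Put $\omega=e^{\ell/(\lambda\epsilon)}\in[1,R]$. Then $Q_\nu$ is the $P$-average of the rows $K(p,\cdot)\,\omega\nu/K(\omega\nu)(p)$.

**Step 1: General perturbations.** Let $a,b$ be finite positive measures with total masses $|a|,|b|>0$. If $|a|\ge|b|$, then $a/|a|-b/|b|\le(a-b)/|a|$. By symmetry, in all cases

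$$
\left\|\frac a{|a|}-\frac b{|b|}\right\|_{TV}\le\frac{\max\{|(a-b)_+|,\,|(b-a)_+|\}}{\max\{|a|,|b|\}}. \tag{11}
$$

Take $a=K(p,\cdot)\omega\nu$ and $b=K(p,\cdot)\omega\nu'$. Let $\Delta=(\nu-\nu')_++(\nu'-\nu)_+$, which has mass $2\|\nu-\nu'\|_{TV}$. The right side of (11) is at most $R\,K\Delta(p)/K\nu(p)$. Averaging over $p$ gives $R\int h_{P,\nu}\,d\Delta$, which proves (i).

**Step 2: Filtering.** Let $\nu_1=(1-\eta)\nu_0+\eta\zeta$, where $\zeta$ is carried by a $\nu_0$-null set $D$. Then $\|\nu_0-\nu_1\|_{TV}=\eta$. Each row for $\nu_0$ is the corresponding row for $\nu_1$ conditioned on the complement of $D$. Hence

$$
\|Q_{\nu_0}-Q_{\nu_1}\|_{TV}=Q_{\nu_1}(D)=\mathbb E_{p\sim P}\frac{\eta K(\omega\zeta)(p)}{K(\omega\nu_1)(p)}.
$$

If $\nu=\nu_1$, this is at most $\eta R\Lambda$. If $\nu=\nu_0$, it equals

$$
\mathbb E\frac{\eta X}{1-\eta+\eta X},\qquad X=\frac{K(\omega\zeta)(p)}{K(\omega\nu)(p)},\qquad\mathbb EX\le R\Lambda.
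$$

Jensen's inequality gives (4). The right side of (4) is at most $\eta R\Lambda$ because $R\Lambda\ge1$.

**Step 3: Optimality.** Let $\nu_0=\nu$, and let $\zeta$ be a point mass on a new sample embedded at $q$. Give this sample loss $B$ and all others loss $0$. Then $X=RK(p,q)/K\nu(p)$. By Fatou's lemma, the ratio of the two distances has lower limit at least $Rh_{P,\nu}(q)$ as $\eta\to0$. Take the supremum over $q$. $\square$

### A.2 Proofs of Lemma 3.2 and Corollary 3.3

Put $u=\sqrt w/KP$. Exchanging $p$ and $p'$, averaging, and applying the arithmetic–geometric mean inequality gives

$$
h=\iint u(p)^2K(p,p')\,dP\,dP\ge\iint u(p)u(p')\sqrt{K(p,p')K(p',p)}\,dP\,dP.
$$

Since $u\,dP=h\,d\pi/\sqrt w$, division by $h^2$ gives (5).

For the corollary, the logarithm of the integrand in (5) has $\pi\otimes\pi$-mean $\bar p^\top A\bar p-\bar p^\top Aq$. Jensen's inequality gives (6). Finally, $\langle\bar p,q-\bar p\rangle\le\|q\|^2/4$. $\square$

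### A.3 A Certificate of Optimality

For symmetric $K$, the preceding proof shows that the measure $\mu=uP$ satisfies

$$
\int\sqrt w\,d\mu=h,\qquad\mathcal E(\mu)\le h. \tag{12}
$$

Also, if $P_S=P(\cdot\mid S)$, then $KP\ge P(S)KP_S$, so

$$
\int_S\frac w{KP}\,dP\le\int\frac w{KP_S}\,dP_S. \tag{13}
$$

**Lemma A.1.** *Let $K$ and $w$ be positive and continuous, with $K$ bounded, symmetric and positive semidefinite. Suppose a finite positive measure $\mu^*$ satisfies $K\mu^*\ge\sqrt w$, with equality $\mu^*$-almost everywhere. Then*

$$
\max_P\int\frac w{KP}\,dP=\int\sqrt w\,d\mu^*,
$$

*and the maximum is attained by $P\propto\mu^*$.*

*Proof.* For compactly supported $P$, (12) and the Cauchy–Schwarz inequality give

$$
h\le\mathcal E(\mu,\mu^*)\le\sqrt{h\,\mathcal E(\mu^*)}.
$$

Thus $h\le\mathcal E(\mu^*)=\int\sqrt w\,d\mu^*$. The bound extends to all $P$ by (13) and monotone convergence. Substituting $P\propto\mu^*$ gives equality. $\square$

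## B The Exact Constants

### B.1 Proofs of Theorems 3.4(i) and 3.5(i)

Let $w=K(\cdot,q)$ and $h=h_{P,P}(q)$. By splitting atoms if necessary, assume that $P$ has exactly $n$ atoms $p_i$ of positive mass. Let $\pi$ be as in Lemma 3.2, and put

$$
S_{ij}=\log\frac{K(p_i,p_j)}{\sqrt{w(p_i)w(p_j)}}.
$$

**Step 1: A variational bound.** For $0\le\rho<1$, define a probability distribution on pairs by

$$
J_{ij}=(1-\rho)\pi_i\pi_j+\rho\,\pi_i\mathbb I[i=j].
$$

By (5) and Jensen's inequality,

$$
-\log h\ge\log\sum_{i,j}\pi_i\pi_je^{S_{ij}}\ge\sum_{i,j}J_{ij}S_{ij}-\mathrm{KL}(J\,\|\,\pi\otimes\pi). \tag{14}
$$

The second inequality is an equality when $J_{ij}\propto\pi_i\pi_je^{S_{ij}}$.

**Step 2: Uniform weights maximize the entropy term.** With $c=\rho/(1-\rho)$,

$$
\mathrm{KL}(J\,\|\,\pi\otimes\pi)=\log(1-\rho)+(1-\rho)\sum_i\psi(\pi_i),\qquad\psi(x)=x(x+c)\log(1+c/x).
$$

For $z=1+c/x\ge1$ we have $\psi''(x)=2\log z-z+1/z\le0$. So, for each $\rho$, the entropy term is largest when $\pi$ is uniform.

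**Step 3: A simplex minimizes the geometric term.** Let $e_1,\dots,e_n$ be unit vectors in an $(n-1)$-dimensional space with $\langle e_i,e_j\rangle=-1/(n-1)$ for $i\ne j$.

For the cosine cost, put $t=\|\bar p\|\le1$. Then

$$
\sum J_{ij}S_{ij}=\beta\big[(1-\rho)t^2+\rho-\langle\bar p,q\rangle\big]\ge\beta\big[(1-\rho)t^2+\rho-t\big].
$$

The right side is the value for uniform weights on the points $tq+\sqrt{1-t^2}\,e_i$, where $e_i\perp q$. These points exist when $d\ge n$.

For the quadratic cost, take $\beta=1$ and $q=0$, and put $r^2=\sum_i\pi_i\|p_i\|^2$. Then

$$
\sum J_{ij}S_{ij}=(1-\rho)\|\bar p\|^2+(\rho-\tfrac12)r^2\ge(\rho-\tfrac12)r^2.
$$

The right side is the value for uniform weights on the points $re_i$, which exist when $d\ge n-1$.

**Step 4: Comparison.** In both cases, the simplex of Step 3 does not depend on $\rho$. Let $P^*$ be uniform on it. Both $w$ and $KP^*$ are constant on its vertices. Hence its measure $\pi$ is uniform, and the first inequality in (14) is an equality for $P^*$.

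Its matrix $e^{S}$ has a common diagonal entry, which is at least its common off-diagonal entry. For uniform $\pi$, the corresponding ratio in $J$ is $1+n\rho/(1-\rho)$, which ranges over $[1,\infty)$. Thus some $\rho$ makes the second inequality in (14) an equality for $P^*$ as well. Using this $\rho$ for $P$, Steps 2 and 3 give $h\le h_{P^*,P^*}(q)$.

For the cosine cost, distinct vertices have inner product $(nt^2-1)/(n-1)$. This gives (7). For the quadratic cost, put $x=e^{-r^2/2}\in(0,1]$. The hubness of the center is

$$
\frac{nx}{1+(n-1)x^{2n/(n-1)}}.
$$

It is largest at $x^{2n/(n-1)}=1/(n+1)$, where it equals $\frac12(n+1)^{(n+1)/(2n)}$. $\square$

### B.2 Proof of Theorem 3.4(ii)

Take $\epsilon=1$ and $q=0$, so that $\sqrt{w(p)}=e^{-\|p\|^2/4}$. For $\nu=P*\mathcal N(0,vI)$ we have $K\nu=\widetilde KP$, where

$$
\widetilde K(p,p')=(1+v)^{-d/2}e^{-\|p-p'\|^2/(2(1+v))}.
$$

We apply Lemma A.1 to $\widetilde K$.

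If $v\le1$, take $\mu^*=2^{d/2}\mathcal N(0,(1-v)I)$. Then $\widetilde K\mu^*=\sqrt w$, and

$$
\int\sqrt w\,d\mu^*=2^{d/2}\Big(1+\frac{1-v}2\Big)^{-d/2}=\Big(\frac4{3-v}\Big)^{d/2}.
$$

If $v\ge1$, take $\mu^*=(1+v)^{d/2}\delta_0$. Then $\widetilde K\mu^*\ge\sqrt w$ with equality at $0$, and $\int\sqrt w\,d\mu^*=(1+v)^{d/2}$. $\square$

### B.3 Proof of Theorem 3.5(ii) and (iii)

Rescale the kernel to $K(p,p')=e^{\beta\langle p,p'\rangle}$, so that $\sqrt{w(p)}=e^{\beta\langle p,q\rangle/2}$. Let $Y$ be a standard Brownian motion in $\mathbb R^d$ started at $q/2$, and let $T$ be its exit time from the unit ball. Define a measure on the sphere by

$$
\mu^*(S)=\mathbb E\big[e^{-\beta^2T/2}\,\mathbb I[Y_T\in S]\big].
$$

For every unit vector $p$, the process $\exp(\beta\langle p,Y_s\rangle-\beta^2s/2)$ is a martingale, bounded up to time $T$. Optional stopping gives $K\mu^*=\sqrt w$ on the sphere. By Lemma A.1, $H(\infty,d,\beta)=\int\sqrt w\,d\mu^*$.

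Gegenbauer's expansion [16, §11.5], which for $d=2$ is a Fourier series, states that

$$
e^{z\langle p,p'\rangle}=\sum_jb_j(z)Z_j(p,p')
$$

uniformly on the sphere. Here $Z_j$ is the reproducing kernel of the harmonics of degree $j$ for the uniform probability measure, and $Z_j(q,q)=N_j$. Projecting $K\mu^*=\sqrt w$ onto degree $j$ and evaluating at $q$ gives

$$
b_j(\beta)\int Z_j(q,\cdot)\,d\mu^*=N_jb_j(\beta/2).
$$

Integrating the expansion of $\sqrt w$ against $\mu^*$ now gives (8).

For (iii), the upper bound is Corollary 3.3. For the lower bound, take $t=1/2$ in (7) and let $n=d\to\infty$. $\square$

## C Proof of Theorem 3.6

Fix $q$. Write $t=\langle p,q\rangle$, $w(t)=e^{-\beta(1-t)}$ and $M=M(n,d,\beta)$. Taking $t=1$ in (9) shows that $M\ge1$.

**Step 1: Lower bound.** Let $P$ be the empirical distribution of $n$ independent uniform points on the ring at height $t$. Its expected energy is at most $1/n+U(t)$, so some realization has at most this energy. By Jensen's inequality, $h_{P,P}(q)\ge w(t)/\mathcal E(P)$. Optimizing $t$ gives $H\ge M/2$. For $n=\infty$, use the uniform distribution on the ring.

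For the upper bound, the case $d=2$ follows from $H\le H^{\rm quad}(\infty,2)=4/3$. Assume from now on that $d\ge3$.

**Step 2: Dimension-free moment bounds.** Put $\phi(s)=\mathbb Ee^{s\xi}$. For $s>0$, let $m=(\log\phi)'(s)$ and $V=(\log\phi)''(s)$. These are the mean and variance of $\xi$ under the density proportional to $e^{s\xi}(1-\xi^2)^{(d-4)/2}$ on $(-1,1)$. We claim that

$$
\tfrac12m(1-m)\le sV\le m. \tag{15}
$$

Under this density, integration by parts gives, for smooth $f$,

$$
\mathbb E[(1-\xi^2)f'(\xi)]=\mathbb E\big[f(\xi)\big((d-2)\xi-s(1-\xi^2)\big)\big].
$$

Put $u=\mathbb E(1-\xi^2)$. The choices $f=1$ and $f=\xi-m$ yield

$$
su=(d-2)m,\qquad u=(d-2)V+s\,\mathrm{Cov}(\xi,\xi^2).
$$

The covariance is nonnegative, because $\mathbb E[\xi\mid|\xi|]=|\xi|\tanh(s|\xi|)$ increases with $|\xi|$. Hence $V\le u/(d-2)=m/s$.

The covariance is at most $2V$, because $\xi^2$ is 2-Lipschitz on $[-1,1]$. Hence $u\le sV(u/m+2)\le sV(1/m+2)$. Also $m\le s$, because $m(0)=0$ and $m'=V\le1$. Therefore

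$$
1-m^2=u+V\le sV(2/m+2),
$$

which is the lower bound in (15).

**Step 3: A thin band behaves like one ring.** On the hemisphere $t\ge0$, use the variables

$$
x=\sqrt\beta\arccos t,\qquad a=\sqrt{\beta(1-t^2)},\qquad\Psi(x)=\log\frac{w(t)}{U(t)}.
$$

The mutual energy of the uniform distributions on two rings is $k(t,t')=e^{\beta(tt'-1)}\phi(aa')$, and $U(t)=k(t,t)$.

The function $y\mapsto\log\phi(e^y)-2e^y$ is concave. Indeed, at $s=e^y$ its second derivative is $sm+s^2V-2s$, which is nonpositive by (15). Midpoint concavity gives $\phi(aa')\ge\sqrt{\phi(a^2)\phi(a'^2)}\,e^{-(a-a')^2}$. A chord is no longer than its arc, so

$$
\frac{k(t,t')}{\sqrt{U(t)U(t')}}\ge e^{-\beta(t-t')^2/2-(a-a')^2}\ge e^{-(x-x')^2}. \tag{16}
$$

Suppose $P$ is carried by a band $\{x\in I\}$, where $I$ is an interval of length at most one. Put $h=h_{P,P}(q)$ and take $\mu$ as in (12). The energy is convex and rotation invariant, so averaging $\mu$ over the rotations fixing $q$ does not increase it. By (16),

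$$
h\ge\mathcal E(\mu)\ge e^{-1}\Big(\int\sqrt U\,d\mu\Big)^2\ge e^{-1-\sup_I\Psi}\,h^2.
$$

Thus $h\le e^{1+\sup_I\Psi}$. By (13), the same bound holds for the contribution of this band to $h_{P,P}(q)$ when $P$ is arbitrary.

**Step 4: Only boundedly many bands matter.** Differentiation gives

$$
\Psi'(x)=a(2G-1),\qquad G=t\,\big(1-m(a^2)\big).
$$

As a function of $a\in[0,\sqrt\beta]$, $G$ decreases strictly from $1$ to $0$. Let $a_*$ be the point where $G=1/2$. Then $\Psi$ increases before this point and decreases after it. By (15), with $s=a^2$,

$$
-a\frac{d\log G}{da}=\frac{1-t^2}{t^2}+\frac{2sV}{1-m}\ge1-t+m\ge1-G.
$$

So $aG/(1-G)$ is nonincreasing in $a$. Comparing with its value at $a_*$ gives

$$
|\Psi'(x)|\ge\frac{a\,|a-a_*|}{a+a_*}\ge\tfrac13\min\{a,|a-a_*|\}.
$$

If $t\le1/4$, then $G\le1/4$, so also $|\Psi'|\ge a/2$. Consequently $|\Psi'|\ge1/3$ outside the set

$$
\{a<1\}\ \cup\ \{|a-a_*|<1,\ t>1/4\}.
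$$

The first set has length at most $\pi/2$ in $x$. The second has length at most $8$, because $da/dx=t$. Their total length is less than $10$.

**Step 5: Summation.** Let $P$ be supported on at most $n$ points. We split the integral $h_{P,P}(q)$ into three regions.

- The region $t<0$ contributes at most $1\le M$, by (13) and (6).
- The region where $t\ge0$ and $U(t)<1/n$ is empty if $n=\infty$. Otherwise, each atom in it contributes at most $w(t)\le M/n$, since $K(p,p)=1$. The total is at most $M$.
- The remaining region has the form $\{0\le x\le x_0\}$, because $U$ increases with $t\in[0,1]$. On it, $e^\Psi\le M$.

Let $x^\circ$ maximize $\Psi$ on $[0,x_0]$. By Step 4, on this interval

$$
e^{\Psi(x)}\le M\,e^{-(|x-x^\circ|-10)_+/3}.
$$

Cut the interval at the points of $x^\circ+\mathbb Z$. By Step 3, the third region contributes at most

$$
2eM\sum_{j\ge0}e^{-(j-10)_+/3}=2eM\Big(10+\frac1{1-e^{-1/3}}\Big)<74M.
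$$

The three regions together contribute at most $76M$. $\square$

## D Proofs of the Applications

### D.1 Proof of Theorem 3.7

For (i), first change the reference. Lemma 3.1 and the bound $\Lambda(P,\nu)\le H/\alpha$ give the first term of (10).

Next change the loss and cost, keeping the reference $\nu'$. For a fixed source, let $f$ and $f'$ be the old and new exponents in (1). Consider the probability measures $\gamma_s\propto e^{f+s(f'-f)}\nu'$ for $0\le s\le1$. For every event $S$,

$$
\Big|\frac d{ds}\gamma_s(S)\Big|=\big|\mathrm{Cov}_{\gamma_s}(\mathbb I_S,f'-f)\big|\le\tfrac12\|f'-f\|_\infty.
$$

Integrating over $s$ and averaging over sources gives the second term.

For (ii), apply Lemma 3.1(ii) with $\nu=P$ and take the supremum over $P$. For the extremal simplex of Theorem 3.5(i), the variable $X$ in Step 3 of Appendix A.1 is identically $RH$. Thus (4) is an equality.

For (iii), use $e^{-2\beta}\le K\le1$ in (11) to obtain the upper bound. The instance $P=\delta_q$, $\nu=\delta_{-q}$ has $\Lambda=e^{2\beta}$, so Lemma 3.1(ii) gives the matching lower bound. $\square$

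### D.2 Proof of Theorem 4.1

If $A=0$, then $L=1$ and $\kappa=0$. Assume $A\ne0$. Choose unit vectors $u,v$ with $u^\top Av=\|A\|$. Taking $x=ru/2$ and $y=rv$ shows that $\kappa\ge\|A\|r^2/4$.

**Upper bound.** The rows of $\gamma$ sum to one. By (6), applied to the empirical distribution of the inputs, its columns sum to at most $e^\kappa$. The Schur test gives $\|\gamma\|\le e^{\kappa/2}$.

The derivative of $f_i$ in the direction $(z_1,\dots,z_n)$ is

$$
\sum_j\gamma_{ij}z_j+\sum_j\gamma_{ij}(x_j-f_i)\,x_i^\top Az_j+\Sigma_iA^\top z_i.
$$

Here $\Sigma_i$ is the covariance of the inputs under row $i$, so $\|\Sigma_i\|\le r^2$. The norm of this derivative is at most

$$
(1+2\|A\|r^2)\sum_j\gamma_{ij}\|z_j\|+\|A\|r^2\|z_i\|.
$$

The domain is convex. Hence $L\le(1+3\|A\|r^2)e^{\kappa/2}\le(1+12\kappa)e^{\kappa/2}$.

**Lower bound.** Let $(x,y)$ attain $\kappa$. Place $N=\lceil e^\kappa\rceil$ inputs at $x$ and one at $x+\theta(y-x)$, where $0\le\theta\le1$. Each of the first $N$ outputs equals

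$$
x+\theta\,g(\theta)(y-x),\qquad g(\theta)=\frac{e^{\theta\kappa}}{N+e^{\theta\kappa}}.
$$

We have $g(1)\in[1/3,1/2]$. Differentiating at $\theta=1$ from the left gives

$$
L\ge\sqrt N\,\big(g(1)+\kappa\,g(1)(1-g(1))\big)\ge\tfrac29(1+\kappa)e^{\kappa/2}.\qquad\square
$$
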